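\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\bR{\mathbb{R}}
\newcommand\cA{\mathcal{A}}
\newcommand\cS{\mathcal{S}}
\newcommand\bone{\mathbf{1}}

\begin{document}

\title{Short Passivity-based Convergence Proofs for Logit Dynamics with Conformity Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the two convergence theorems of Yamashita \emph{et al.} for logit dynamics with conformity biases.
The theorems concern a proportional-integral mechanism for an additive bias and a saturated version for a multiplicative bias.
Each drives the population from an interior state to an interior target if its gain is large enough relative to the slope of the bias and, in the multiplicative case, to an upper bound on the costs.
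First, we take as storage function the cross-entropy between the target and the logit response.
We next show that the closed loop dissipates the tracking error itself, so that Barbalat's lemma gives convergence without a boundedness argument or an invariance principle.
Furthermore, in the multiplicative case the proof halves the gain threshold and removes the restriction on the saturation rate.
\end{abstract}

\section{Introduction}

People who choose among routes, services or energy sources are influenced by the choices of others.
In particular, a popular option may look cheaper than it is.
This conformity bias has been modeled by a term added to the cost~\cite{BD2001} and by a factor multiplying it~\cite{CL2018}.
In both cases popularity reinforces itself, and a planner who wants a particular distribution of choices has to work against this feedback.

The logit dynamics~\cite{HS2007} is a standard description of such choices in a large population, and passivity has entered the study of this and related models in two ways.
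The works~\cite{FS2013,PSM2018} develop $\delta$-passivity, which pairs the derivative of the payoff with the derivative of the population state.
Meanwhile, the works~\cite{MS2016,GP2018,APS2025} treat replicator and reinforcement learning dynamics, and take as output the deviation of the strategy from a fixed reference.

Regarding mechanisms for biased populations, Cheng and Langbort~\cite{CL2018} stabilize a target by nudging under a separation of time scales.
Yamashita \emph{et al.}~\cite{Y2021} propose a Proportional-Integral (PI) mechanism for the additive bias and a saturated one for the multiplicative bias.
Their main results, \cite[Theorems~1 and~2]{Y2021}, give convergence under gain conditions that do not involve the update rate of the population.
The proofs use $\delta$-passivity, and the resulting dissipation involves only the velocity of the population state.
To identify the limit, they need four further lemmas on boundedness of the costs and two invariance principles, one of them for non-smooth functions.
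We know of no other proof of these theorems.

In this paper, we prove both theorems with the second kind of passivity.
The deviation of the logit response from the target is the tracking error plus a multiple of its derivative.
With this signal as output, the dissipation involves the tracking error, and convergence follows by integrating one inequality.

The contributions, for interior initial and target states and the bias models of~\cite{Y2021}, are the following:
\begin{itemize}
\item both theorems are derived from elementary calculus and Barbalat's lemma, with continuously differentiable storage functions and no preliminary boundedness argument, and
\item the gain conditions are relaxed. In the notation recalled below, $\kappa>c^H$ becomes $\kappa\ge c^H$, and the pair $\kappa>2v^HT_{\max}/w^L$, $\alpha>1/(2\kappa)$ becomes $\kappa\ge v^HT_{\max}/w^L$, $\alpha>0$.
\end{itemize}
The models and mechanisms are those of~\cite{Y2021}.
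Our storage function for the decision makers is, up to an additive constant, the Bregman divergence of the log-sum-exp function used by Gao and Pavel~\cite[Proposition~3]{GP2018}.
What is added here is its use in this feedback loop, together with matching storage functions for the biased mechanisms.

\section{Model Description}

\subsection{Preliminaries: Passivity and Barbalat's Lemma}

A system is passive from $u$ to $y$ if $\dot S\le y^\top u$ holds along its solutions for some non-negative storage function $S$.
It is lossless if equality holds.
Apart from standard facts of calculus and differential equations, we use only the following result~\cite[Lemma~8.2]{K2002}.

\begin{fact}[Barbalat's lemma]
\label{fa:barbalat}
If $\phi:[0,\infty)\to[0,\infty)$ is uniformly continuous and $\int_0^\infty\phi(t)\,dt<\infty$, then $\phi(t)\to0$ as $t\to\infty$.
\end{fact}

All integrals are oriented, that is, $\int_a^b=-\int_b^a$.

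\subsection{Dynamic Decision Making Model}

Let $\cA:=\{1,\dots,n\}$, $n\ge2$, be the set of strategies.
Let $\cS$ be the probability simplex in $\bR^n$, and $\mathrm{int}(\cS)$ the set of its points with positive entries.
The population state $\pi$ responds to the perceived cost $\tau\in\bR^n$ through the logit dynamics
\begin{align}
\dot\pi&=\eta\,(Q(\tau)-\pi),\quad \pi(0)\in\mathrm{int}(\cS),
\label{eq:logit}\\
Q_k(\tau)&:=\frac{\exp(-\beta\tau_k)}{\sum_{l\in\cA}\exp(-\beta\tau_l)},
\nonumber
\end{align}
with constants $\eta,\beta>0$.
Equation \eqref{eq:logit} preserves $\sum_k\pi_k=1$ and gives $\pi_k(t)\ge\pi_k(0)\exp(-\eta t)$.
Hence $\pi$ stays in $\mathrm{int}(\cS)$, and $|\dot\pi_k|\le\eta$.

Throughout the paper we fix a target $\pi^*\in\mathrm{int}(\cS)$ and write
\begin{align*}
e:=\pi-\pi^*,\qquad e_k^-:=\max\{-e_k,0\}.
\end{align*}

\subsection{Bias Models}

The perceived cost $\tau$ is a distortion of the actual cost $T\in\bR^n$.
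Model~1 consists of \eqref{eq:logit} and the additive bias
\begin{align}
\tau_k=T_k+b_k(\pi_k),\quad k\in\cA.
\label{eq:bias1}
\end{align}
\begin{assumption}
\label{as:b}
Each $b_k$ is continuous on $[0,1]$ and $C^1$ on $(0,1)$, with $-c^H\le b_k'\le0$.
\end{assumption}

Model~2 consists of \eqref{eq:logit} and the multiplicative bias
\begin{align}
\tau_k=w_k(\pi_k)\,T_k,\quad k\in\cA.
\label{eq:bias2}
\end{align}
\begin{assumption}
\label{as:w}
Each $w_k$ is continuous on $[0,1]$ and $C^1$ on $(0,1)$, with $0<w^L\le w_k\le w^H$ and $-v^H\le w_k'\le0$.
\end{assumption}

These follow from the assumptions of~\cite{Y2021}, which also require the derivatives to be bounded away from zero.

\section{Passivity Analysis of Decision Making Model}

In this section, we reduce convergence to one inequality for the mechanism.
We take as output
\begin{align}
z:=Q(\tau)-\pi^*=e+\dot\pi/\eta,
\label{eq:z}
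\end{align}
where the second equality is \eqref{eq:logit}.

\begin{lemma}
\label{lem:lossless}
For $C^1$ signals $\tau$, the system \eqref{eq:logit} is lossless from $-\dot\tau$ to $z$ with the storage function
\begin{align*}
L(\tau):=-\frac1\beta\sum_{k\in\cA}\pi_k^*\log Q_k(\tau).
\end{align*}
\end{lemma}
\begin{proof}
We have $L\ge0$ because $Q_k\le1$.
Moreover,
\begin{align*}
L(\tau)=(\pi^*)^\top\tau+\frac1\beta\log\sum_{l\in\cA}\exp(-\beta\tau_l),
\end{align*}
so $\nabla L=\pi^*-Q(\tau)=-z$ and $\dot L=-z^\top\dot\tau$.
\end{proof}

This is the known losslessness of the replicator dynamics~\cite{MS2016,APS2025}, which $Q(\tau)$ obeys with payoff $-\dot\tau$.
It yields the following criterion.

\begin{lemma}
\label{lem:criterion}
Let $\pi$ solve \eqref{eq:logit} on $[0,\infty)$ for a $C^1$ signal $\tau$.
Suppose that a $C^1$ function $U:[0,\infty)\to[0,\infty)$ and a constant $c>0$ satisfy
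\begin{align}
\dot U\le z^\top\dot\tau-c\,\|e^-\|^2.
\label{eq:criterion}
\end{align}
Then $\lim_{t\to\infty}\pi(t)=\pi^*$.
\end{lemma}
\begin{proof}
Add $\dot L=-z^\top\dot\tau$ to \eqref{eq:criterion} and integrate.
Since $U\ge0$,
\begin{align}
L(\tau(t))+c\int_0^t\|e^-(s)\|^2ds\le L(\tau(0))+U(0).
\label{eq:energy}
\end{align}
As $L\ge0$, the function $\|e^-\|^2$ is integrable on $[0,\infty)$.
It is Lipschitz in time because $|e_k|\le1$ and $|\dot e_k|\le\eta$.
Fact~\ref{fa:barbalat} gives $e^-\to0$.
Finally, $\sum_ke_k=0$ implies $\sum_k|e_k|=2\sum_ke_k^-\to0$.
\end{proof}

\section{Passivity-based Analysis of Mechanisms}

In this section, we verify \eqref{eq:criterion} for the two mechanisms of~\cite{Y2021}, recalled in \eqref{eq:mech1} and \eqref{eq:mech2} below.
Each has a state $\mu\in\bR^n$ with $|\dot\mu_k|\le\rho$, and each closed loop is locally Lipschitz on $\mathrm{int}(\cS)\times\bR^n$.
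Together with $\pi_k(t)\ge\pi_k(0)\exp(-\eta t)$, this shows that the solution is unique and exists for all $t\ge0$.
The signals $\pi$, $\mu$, $T$ and $\tau$ are $C^1$.

\subsection{Mechanism for Model~1}

The mechanism for the additive bias is the PI controller
\begin{align}
\dot\mu=\rho e,\qquad T=\mu+\kappa e,
\label{eq:mech1}
\end{align}
where $\rho,\kappa>0$ and $\mu(0)\in\bR^n$ is arbitrary.

\begin{theorem}
\label{th:1}
Let Assumption~\ref{as:b} hold and let $\pi^*\in\mathrm{int}(\cS)$.
If $\kappa\ge c^H$, then every solution of \eqref{eq:logit}, \eqref{eq:bias1} and \eqref{eq:mech1} satisfies $\lim_{t\to\infty}\pi(t)=\pi^*$.
\end{theorem}
\begin{proof}
Put $d_k(s):=\kappa+b_k'(s)\ge0$.
Then $\dot\tau_k=\rho e_k+d_k(\pi_k)\dot\pi_k$, and \eqref{eq:z} gives
\begin{align*}
z_k\dot\tau_k=\rho e_k^2+\frac{d_k(\pi_k)}{\eta}\dot\pi_k^2+\Big(d_k(\pi_k)+\frac\rho\eta\Big)e_k\dot\pi_k.
\end{align*}
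The last term, summed over $k$, is the time derivative of
\begin{align*}
U:=\sum_{k\in\cA}\int_{\pi_k^*}^{\pi_k}\Big(d_k(s)+\frac\rho\eta\Big)(s-\pi_k^*)\,ds\ \ge0.
\end{align*}
Thus $\dot U\le z^\top\dot\tau-\rho\|e\|^2$, and Lemma~\ref{lem:criterion} applies with $c=\rho$.
\end{proof}

Theorem~\ref{th:1} contains \cite[Theorem~1]{Y2021}, which assumes $\kappa>c^H$.

\subsection{Mechanism for Model~2}

The mechanism for the multiplicative bias is
\begin{subequations}
\label{eq:mech2}
\begin{align}
\dot\mu_k&=\min\{\rho e_k,\,-\alpha\mu_k\},\quad \mu_k(0)\le0,
\label{eq:mech2a}\\
T_k&=\bar T+\mu_k+\kappa e_k,
\label{eq:mech2b}
\end{align}
\end{subequations}
for $k\in\cA$, where $\rho,\kappa,\alpha,\bar T>0$.
Since $\dot\mu_k\le-\alpha\mu_k$, the product $\mu_k\exp(\alpha t)$ is non-increasing, so $\mu_k\le0$ at all times.
In particular $|\dot\mu_k|\le\rho$ and $T_k\le\bar T+\kappa$.
As in~\cite{Y2021}, let $T_{\max}>0$ be any constant such that the solution under consideration satisfies
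\begin{align}
T_k(t)\le T_{\max}\quad\text{for all }k\in\cA,\ t\ge0.
\label{eq:Tmax}
\end{align}

We can write $\tau_k=f_k(\pi_k,\mu_k)$ and $\dot\mu_k=g_k(\pi_k,\mu_k)$, where
\begin{align*}
f_k(s,m)&:=w_k(s)\big(\bar T+m+\kappa(s-\pi_k^*)\big),\\
g_k(s,m)&:=\min\{\rho(s-\pi_k^*),\,-\alpha m\}.
\end{align*}
By \eqref{eq:z}, the supply $z_k\dot\tau_k$ equals $e_k\dot\tau_k+\dot\pi_k\dot\tau_k/\eta$.
We introduce one storage function for each of these two terms:
\begin{align*}
E_k&:=\int_{\pi_k^*}^{\pi_k}\big(\tau_k-f_k(s,\mu_k)\big)\,ds,\\
P_k&:=\int_{\pi_k^*}^{\pi_k}w_k(s)\,g_k(s,\mu_k)\,ds.
\end{align*}

\begin{lemma}
\label{lem:mech2}
Let Assumption~\ref{as:w} hold and let $\kappa\ge v^HT_{\max}/w^L$.
Along any solution of \eqref{eq:logit}, \eqref{eq:bias2} and \eqref{eq:mech2} satisfying \eqref{eq:Tmax}, the functions $E_k$ and $P_k$ are non-negative and $C^1$ in time, and
\begin{align}
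\dot E_k&\le e_k\dot\tau_k-\rho w^L(e_k^-)^2,
\label{eq:E}\\
\dot P_k&\le\dot\pi_k\dot\tau_k.
\label{eq:P}
\end{align}
\end{lemma}
\begin{proof}
We fix $k$ and omit it, so that all quantities are scalars.
The gain condition enters only through
\begin{align}
\kappa w(s)+w'(\xi)\,T\ge\kappa w^L-v^HT_{\max}\ge0,
\label{eq:gain}
\end{align}
which holds for all $s,\xi\in(0,1)$ and at all times.

We first treat $E$.
We have $f(s,\mu)=w(s)(T-\kappa(\pi-s))$, so the mean value theorem gives
\begin{align*}
\tau-f(s,\mu)=\big(\kappa w(s)+w'(\xi)\,T\big)(\pi-s)
\end{align*}
for some $\xi$ between $s$ and $\pi$.
By \eqref{eq:gain}, this is non-negative for $s\le\pi$ and non-positive for $s\ge\pi$.
Hence $E\ge0$.
Now differentiate $E=e\tau-\int_{\pi^*}^{\pi}f(s,\mu)\,ds$.
The two terms $\tau\dot\pi$ cancel, leaving
\begin{align*}
\dot E=e\dot\tau-\dot\mu\int_{\pi^*}^{\pi}w(s)\,ds.
\end{align*}
Recall that $-\alpha\mu\ge0$.
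If $e\ge0$, then $\dot\mu$ and the integral are both non-negative.
If $e<0$, then $\dot\mu=\rho e$ and the integral is at most $w^Le$, so their product is at least $\rho w^Le^2$.
This proves \eqref{eq:E}.

We next treat $P$.
Since $-\alpha\mu\ge0$, we have $g(s,\mu)\ge0$ for $s\ge\pi^*$ and $g(s,\mu)\le0$ for $s\le\pi^*$.
Hence $P\ge0$.
Let $\sigma:=\pi^*-\alpha\mu/\rho\ge\pi^*$ be the value of $s$ at which the minimum in $g$ switches.
The function $g(s,\mu)$ is $\alpha$-Lipschitz in $\mu$, with derivative $0$ for $s<\sigma$ and $-\alpha$ for $s>\sigma$.
Dominated convergence therefore allows differentiation under the integral, and
\begin{align*}
\frac{\partial P}{\partial\pi}=w(\pi)g(\pi,\mu),\qquad
\frac{\partial P}{\partial\mu}=-\alpha\int_{\min\{\pi,\sigma\}}^{\pi}w(s)\,ds.
\end{align*}
Both are continuous in $(\pi,\mu)$, so $P$ is $C^1$.
The second vanishes unless $\pi>\sigma$, in which case it is negative while $\dot\mu=-\alpha\mu\ge0$.
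Thus $\dot P\le w(\pi)\dot\mu\dot\pi$.
On the other hand, \eqref{eq:bias2} and \eqref{eq:mech2b} give
\begin{align*}
\dot\pi\dot\tau=w(\pi)\dot\mu\dot\pi+\big(\kappa w(\pi)+w'(\pi)\,T\big)\dot\pi^2,
\end{align*}
and the last term is non-negative by \eqref{eq:gain}.
This proves \eqref{eq:P}.
\end{proof}

Convergence follows by adding the two inequalities.

\begin{theorem}
\label{th:2}
Let Assumption~\ref{as:w} hold, let $\pi^*\in\mathrm{int}(\cS)$, and let $\alpha>0$ be arbitrary.
If $\kappa\ge v^HT_{\max}/w^L$, then every solution of \eqref{eq:logit}, \eqref{eq:bias2} and \eqref{eq:mech2} with the cost bound \eqref{eq:Tmax} satisfies $\lim_{t\to\infty}\pi(t)=\pi^*$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mech2} and \eqref{eq:z}, the function $U:=\sum_{k}(E_k+P_k/\eta)$ is non-negative and satisfies \eqref{eq:criterion} with $c=\rho w^L$.
Lemma~\ref{lem:criterion} gives the result.
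\end{proof}

Theorem~\ref{th:2} contains \cite[Theorem~2]{Y2021}, which assumes $\kappa>2v^HT_{\max}/w^L$ and $\alpha>1/(2\kappa)$.
In both statements, $T_{\max}$ generally depends on $\kappa$.
For example, \eqref{eq:Tmax} always holds with $T_{\max}=\bar T+\kappa$.
Hence, if $v^H<w^L$, every gain $\kappa\ge v^H\bar T/(w^L-v^H)$ gives convergence from all admissible initial states.

\begin{remark}
The energy inequalities in~\cite{Y2021} dissipate a quadratic form in $\dot\pi$.
Passing from there to $\pi\to\pi^*$ takes the boundedness results \cite[Lemmas~5 and~7--9]{Y2021} and an invariance principle.
That step also uses a positive lower bound on $\pi_k(t)$, whose uniformity in $t$ is not derived there.
Inequality \eqref{eq:energy} replaces the whole step, and the $\delta$-passivity of \eqref{eq:logit} is not used either.
Boundedness of the costs and the uniform lower bound can be recovered afterwards from \eqref{eq:energy}, as the Appendix shows.
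\end{remark}

\begin{remark}
The storage function of \cite[Lemma~6]{Y2021} is defined through a convex conjugate.
After a change of variables, its $k$-th term is the integral $P_k$ with the upper limit $\pi_k$ replaced by $\min\{\pi_k,\pi_k^*-\alpha\mu_k/\rho\}$.
Continuing the integral up to $\pi_k$ makes it $C^1$ and produces the cross term $w_k\dot\mu_k\dot\pi_k$ in both modes of \eqref{eq:mech2a}.
No square has to be completed, which is why the factor $2$ and the condition on $\alpha$ disappear.
\end{remark}

\begin{remark}
The output $e+\dot e/\eta$ in \eqref{eq:z} is the error filtered by a Popov multiplier, and the integrals above are of the classical Lur'e type~\cite[Section~7.1]{K2002}.
Inequality \eqref{eq:E} is a form of counterclockwise dissipativity~\cite{A2006}.
Storage functions built like $E_k$, as a state-payoff product minus a potential, appear for population games in~\cite[Remark~3]{JM2026}.
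The convergence results of~\cite{JM2026} assume a compact state space for the mechanism and learning rules that rest exactly at best responses, so they do not cover the present loop.
\end{remark}

\section{Conclusion}

We gave short proofs of the two convergence theorems of~\cite{Y2021} for interior targets, under weaker gain conditions.
We first used the cross-entropy to express the logit dynamics as a lossless system with output $e+\dot e/\eta$.
We then showed that, under its gain condition, each mechanism together with its bias dissipates the negative part of the tracking error.
Barbalat's lemma and conservation of the total population turned this into convergence.

\appendices

\section{Boundedness of Signals}

The following consequence of \eqref{eq:energy} is not used in the proofs above.

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:1} or Theorem~\ref{th:2}, the signals $\mu$ and $T$ are bounded, and $\inf_{t\ge0}\pi_k(t)>0$ for every $k\in\cA$.
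\end{corollary}
\begin{proof}
By \eqref{eq:energy}, $L(\tau(t))$ is bounded.
Every term of $L$ is non-negative and every $\pi_k^*$ is positive, so there is $\varepsilon>0$ with $Q_k(\tau(t))\ge\varepsilon$ for all $k$ and $t$.
Then \eqref{eq:logit} gives $\pi_k(t)\ge\min\{\pi_k(0),\varepsilon\}$.
Moreover, all differences $\tau_k-\tau_l=\beta^{-1}\log(Q_l/Q_k)$ are bounded.
Since $T-\mu$ is bounded, it remains to bound $\mu$.

In Model~1, $\tau-\mu$ is bounded, so all differences $\mu_k-\mu_l$ are bounded.
As $\sum_k\mu_k$ is constant, $\mu$ is bounded.

In Model~2, $\tau_k-w_k(\pi_k)\mu_k$ is bounded.
Hence there is a constant $C$ with $w^L|\mu_l|\le w^H|\mu_k|+C$ for all $k$, $l$ and $t$.
Put
\begin{align*}
N:=\sum_{l\in\cA}|\mu_l|=-\bone_n^\top\mu,\qquad
M:=\frac{n}{w^L}\Big(\frac{w^H\rho}{\alpha}+C\Big),
\end{align*}
where $\bone_n$ is the vector of ones.
Whenever $N>M$, every $|\mu_k|$ exceeds $\rho/\alpha$.
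At such times $\dot\mu=\rho e$, and so $\dot N=0$.
Therefore $N(t)\le\max\{N(0),M\}$.
\end{proof}

\end{document}
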